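# A Constant-Factor Approximation for Directed Latency with a Fixed Number of Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *directed $k$-vehicle latency problem*, $k$ vehicles start at given roots of an asymmetric metric. Together they must visit every vertex, minimizing the weighted sum of arrival times. For every fixed $k$, we give a deterministic polynomial time algorithm with approximation ratio 1000. The ratio is independent of $k$, while the exponent of the running time grows very rapidly with $k$. To our knowledge, a constant ratio was previously known only for one vehicle, and no sublinear ratio was known even for two.

The algorithm is a dynamic program over a polynomial-size library of vertex sets and tours. The main step is to decompose an optimal solution across all its time scales, using only sets whose descriptions have bounded length.

## 1 Introduction

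The minimum latency problem asks for routes that visit all vertices of a metric and minimize the sum of arrival times. In symmetric metrics, constant ratios are known both for one vehicle [3, 4] and for a fleet [6, 15]. Nagarajan and Ravi [14] began the study of asymmetric metrics with an $O(n^{1/2+\epsilon})$-approximation for one vehicle. They also showed that their bound improves if several vehicles are used and compared against the optimum for one.

The single-vehicle problem has since been settled up to constants. Friggstad, Salavatipour and Svitkina [10] obtained ratio $O(\log n)$, and Friggstad and Swamy [11] obtained a constant in quasi-polynomial time. Blauth and Mousavi [2] obtained a constant (about $8\cdot 10^7$, not optimized) in polynomial time. In this paper we compare $k$ vehicles against the optimum for $k$ vehicles. For $k\ge2$ we know of no earlier guarantee beyond the $O(n)$ ratio that minimizing total length gives for unit weights.

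A fleet raises a new difficulty. An early vehicle and a much later one may cross the same one-way region, and must then divide its vertices between them exactly. Even without latencies, covering an asymmetric metric by $k$ paths with prescribed ends is inapproximable when $k$ is part of the input, unless P = NP [9]. For fixed $k$ and the total length objective, Christalla and Traub [5] recently obtained ratio $O(k)$, and Li [13] obtained a ratio independent of $k$. Total length involves a single scale. With latencies, a detour that is negligible for a late vehicle can be ruinous for an early one, and the number of scales is unbounded.

### 1.1 Problem Definition

The input is an asymmetric metric $(V,d)$ with $|V|=n$, roots $r_1,\dots,r_k\in V$, and nonnegative weights $w_v$. Numbers are rational and given in binary. The roots are distinct vertices but may be at distance zero, so a common depot is allowed. A solution consists of $k$ paths, called *routes*, that start at the roots and partition $V$. The *latency* of a vertex is its distance from the root along its route. We minimize the weighted sum of latencies, and denote the minimum by $\mathsf{Opt}$.

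By Appendix A, we may assume that distances between distinct vertices are positive integers, roots have weight 0, and all other weights are positive integers. We also assume $n>k$.

A quantity is *bounded* if it is at most a computable function of $k$. Powers of two are $1,2,4,\dots$. An *out-ball* around $z$ is a set $\{v:d(z,v)\le\rho\}$, and an *in-ball* is a set $\{v:d(v,z)\le\rho\}$. A *pass* of a walk in a set $S$ is a maximal contiguous part of the walk that lies in $S$. A *prefix* of an ordered partition is the union of an initial sequence of its parts.

We use two known results. The first improves the constant of Svensson, Tarnawski and Végh [17].

**Theorem 1 (Vygen [19])** *Let $\alpha=15$. There is a polynomial time algorithm that finds a spanning tour of an asymmetric metric of length at most $\alpha\,(d\cdot x)$, for every circulation $x\ge 0$ with $x(\delta^-(S))\ge1$ on all proper nonempty vertex sets $S$.*

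**Theorem 2 (Frank [8], Jackson [12])** *In an Eulerian directed multigraph, any vertex can be split off completely, replacing pairs of arcs $(u,z),(z,v)$ by $(u,v)$, while preserving the directed connectivity between all other pairs of vertices.*

### 1.2 Results and Paper Outline

**Theorem 3** *For every fixed $k$, there is a deterministic polynomial time 1000-approximation algorithm for the weighted directed $k$-vehicle latency problem.*

The same ratio follows for weighted completion time on a fixed number of identical machines with sequence-dependent setup times $s_{uv}$ that satisfy the triangle inequality. One takes $d(u,v)=s_{uv}+p_v$, where $p_v$ is the processing time. Some restriction on $k$ is needed in Theorem 3 unless P = NP. This is an easy consequence of [9] (Appendix B).

The algorithm is in Section 2. It views the objective as the weighted measure of the pairs $(v,t)$ such that $v$ is unvisited at time $t$. It covers these pairs by rectangles, each a vertex set times a time interval, and combines rectangles by dynamic programming.

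Section 3 shows that a cheap cover exists. We group arrival times into classes and remove the classes from latest to earliest. Each removal splits the current vertex set into pieces of small total diameter. In such a piece a late vehicle can cheaply repeat the work of the early ones, so the two can be optimized separately.

The obstacle is that each removal lengthens the description of the pieces, so that the number of possible sets is not polynomial. We construct a laminar family of balls with the following property (Lemma 4): every step of the recursion either eliminates a vehicle or arrives at one of these balls. A ball has a short description of its own, so the earlier steps can be forgotten there. Forgetting costs an expensive detour, and we do it only at a small random fraction of the balls.

Several ingredients come from earlier work.

- Dynamic programming along a reference solution appears in [7, 5, 13], and guessing the arcs across narrow cuts appears in [18].
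- Our splitting lemma (Section 4) is a version of Li's refinement argument [13], extended to arcs that may not be cut backwards.
- We use threshold rounding [1], tours of doubling length [3], and randomly shifted time classes [16].

## 2 The $k$-Vehicle Latency Algorithm

For $\lambda\in(0,\infty]$, let $d_\lambda=\min\{d,\lambda\}$. This is again a metric.

**Lemma 1** *Given $X\subseteq V$, $h\in V$, $\lambda$, $\beta\ge0$ and $\theta\in(0,1)$, one can compute in polynomial time a tour $Z=\mathrm{Tour}(X,h,\lambda,\beta,\theta)$ on $h$ and a subset of $X$, of $d_\lambda$-length at most $\alpha\beta/\theta$. It satisfies*
$$w(X\setminus Z)\le \frac{w(X\setminus Z^*)}{1-\theta}$$
*for every closed walk $Z^*$ through $h$ of $d_\lambda$-length at most $\beta$.*

**Proof:** Consider circulations $x\ge0$ on $X\cup\{h\}$ and values $y_v\in[0,1]$. Minimize $\sum_{v\in X}w_v(1-y_v)$ subject to $d_\lambda\cdot x\le\beta$ and $x(\delta^-(S))\ge y_v$ for all $v\in S\subseteq X\setminus\{h\}$. Short-cutting $Z^*$ shows that the optimum is at most $w(X\setminus Z^*)$.

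Let $A=\{v:y_v\ge\theta\}$. Then $(1-\theta)\,w(X\setminus A)\le w(X\setminus Z^*)$. The circulation $x/\theta$ supports a unit flow from $h$ to each vertex of $A$. Split off the other vertices by Theorem 2, and apply Theorem 1 on $A\cup\{h\}$. ∎

**The library.** Let $q$ be a bounded integer, fixed in Section 3.6. Let $H$ be the least power of two exceeding $1000\,n\,w(V)\max d$, so that $H>1000\,\mathsf{Opt}$. We call Tour with $1/\theta\in\{2,\dots,q\}$, and with $\beta$ and $\lambda$ powers of two up to $qH$. We also allow $\lambda=\infty$.

Let $\mathcal F_0$ consist of $V$ and all in-balls and out-balls. Let $\mathcal F_{i+1}$ consist of:

- all unions, intersections and differences of two members of $\mathcal F_i$;
- the vertex sets of all subpaths of all tours $\mathrm{Tour}(X,h,\lambda,\beta,\theta)$ with $X\in\mathcal F_i$.

The *library* is $\mathcal F=\mathcal F_q$. A *leg* is a subpath, possibly a single vertex, of a tour computed in this process. For fixed $k$, all these objects can be listed in polynomial time.

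A *grid time* is a nonnegative integer with at most $b_0$ significant binary digits. We choose $b_0=O(\log (qn))$ so that $(1+2^{1-b_0})^{2qn^2}\le1.01$. There are polynomially many grid times up to $H$.

**Certificates.** A *schedule* gives each vehicle a sequence of legs, with start and finish times on the grid. It must leave enough time to travel from the root to the first leg, along each leg, and from each leg to the next. The *runs* of a set of scheduled legs are its maximal groups that are consecutive in one vehicle's sequence.

A *rectangle* is a set $X\times[a,b)$ with $X\in\mathcal F$ and grid times $a\le b\le H$. A *certificate* is a schedule together with a binary tree of rectangles such that:

1. The root is $V\times[0,H)$, and every internal node is contained in the union of its children.
2. Each leg belongs to one leaf. A leaf $X\times[a,b)$ has at most $q$ legs, and they all finish by time $a$.
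3. The legs below any node form at most $q$ runs.

A leaf $X\times[a,b)$ *misses* the vertices of $X$ that lie on none of its legs. Its cost is $b-a$ times the weight it misses. The cost of a certificate is the total cost of its leaves.

**Lemma 2** *For fixed $k$, if a certificate exists, one can compute in polynomial time $k$ walks from the roots such that $\sum_v w_v\min\{C_v,H\}$ is at most the cost of every certificate. Here $C_v$ is the first time at which a walk reaches $v$, or $\infty$ if none does.*

**Proof:** A *trip* $(u,v,s,f)$ consists of two vertices and two grid times up to $H$. It is realized by a $u$–$v$ walk of length at most $f-s$ that starts at time $s$. Trips $(u,v,s,f)$ and $(u',v',s',f')$ can be *joined* into $(u,v',s,f')$ if $f+d(v,u')\le s'$. Concatenating their walks delays no vertex.

A *state* is a rectangle $X\times[a,b)$ with at most $q$ trips. The value of a realization of these trips is
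$$\sum_{v\in X}w_v\,\bigl|[a,b)\cap[0,C_v)\bigr|.$$
For each state we keep the least price offered so far, together with a realization whose value is at most that price. Prices are offered in two ways.

- Take a rectangle and at most $q$ timed legs that finish by time $a$, joined in any permitted way. Offer the cost of the corresponding leaf.
- Take two states whose rectangles cover that of a third, and whose trips can be joined to form the trips of the third. Offer the sum of their prices.

Both rules keep the value at most the price. Prices are nonnegative, so a cheapest derivation need not repeat a state along a branch. Hence as many rounds of updates as there are states suffice. We short-cut repeated interior visits to keep the stored walks small.

Output the cheapest state with rectangle $V\times[0,H)$ whose trips $(u,v,s,f)$ can be assigned to distinct roots $r$ with $d(r,u)\le s$. Every certificate is a derivation of such a state, with one trip for each run. ∎

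The next section proves the following.

**Lemma 3** *For a suitable bounded $q$, there is a certificate of cost at most $1000\,\mathsf{Opt}$.*

Theorem 3 follows. Since $1000\,\mathsf{Opt}<H$ and non-roots have weight at least 1, the walks of Lemma 2 reach every vertex before time $H$. Keeping only the earliest visit to each vertex gives the required routes.

## 3 Constructing a cheap certificate

Fix optimal routes. Everything in this section belongs to the analysis, including the random choices. We use the bounded constants
$$\kappa=2k3^k,\qquad \kappa'=(8\alpha+1)(k+2)(\kappa+1)+8\alpha+5,\qquad \Gamma=3^{10\kappa'},$$
$$M=4\alpha k^3(\kappa+1)\Gamma,\qquad L=M+k+1 .$$

### 3.1 Classes and balls

The *label* $\tau(v)$ is the least power of two exceeding the latency of $v$. Thus $\sum_v w_v\tau(v)\le2\,\mathsf{Opt}$. Choose $s\in[0,1)$ uniformly, and put $t_c=\Gamma^{c-s}$ for $c\in\mathbb Z$. Vertex $v$ has *class* $c$ if $t_c\le\tau(v)<t_{c+1}$. For every $t>0$,
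$$\mathbb E\Big[\sum_{c:\,t_c\le t}t_c\Big]=\int_{-\infty}^{\log_\Gamma t}\Gamma^x\,dx=\frac{t}{\ln\Gamma}.\tag{1}$$

A *segment* is a maximal subpath of a route within one class. Number the segments $\sigma_1,\sigma_2,\dots$ by nondecreasing class. Let $z_i$ be the first vertex of $\sigma_i$, and let $E_i$ be the set of route arcs with head in $\sigma_i$.

We build digraphs $G_0\subseteq G_1\subseteq\cdots$ on $V$, starting with no arcs. Given $G_{i-1}$, define:

- $\mathrm{Out}_i$, the out-ball around $z_i$ of least radius $\rho_i^+$ that no arc of $G_{i-1}\cup E_i$ leaves;
- $\mathrm{In}_i$, the in-ball around $z_i$ of least radius $\rho_i^-$ that no arc of $G_{i-1}\cup E_i$ enters;
- $G_i$, obtained from $G_{i-1}\cup E_i$ by adding all arcs from $z_i$ to $\mathrm{Out}_i$ and from $\mathrm{In}_i$ to $z_i$.

Then $\mathrm{Out}_i$ is exactly the set reachable from $z_i$ in $G_i$, and $\mathrm{In}_i$ is exactly the set that can reach $z_i$. So $B_i=\mathrm{In}_i\cap\mathrm{Out}_i$ is a strong component of $G_i$, and $\sigma_i\subseteq\mathrm{Out}_i$. Write $G^c$ for the digraph obtained after all segments of class at most $c$ have been processed.

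**Claim 1** *The sum of $d(E_i)+\rho_i^++\rho_i^-$ over all segments of class at most $c$ is at most $\kappa t_{c+1}$.*

**Proof:** Let $\Phi_i$ be this sum over the first $i$ segments, and consider out-balls around $z_i$. A route arc $e$ leaves the ball for an interval of radii of length at most $d(e)$. For $j<i$, the arcs added at $z_j$ can leave it only for radii in
$$[\,d(z_i,z_j)-\rho_j^-,\ d(z_i,z_j)+\rho_j^+).$$
These intervals cover $[0,\rho_i^+)$, so $\rho_i^+\le\Phi_{i-1}+d(E_i)$. The same holds for $\rho_i^-$, and hence $\Phi_i\le3(\Phi_{i-1}+d(E_i))$.

Class $c$ has at most $k$ segments, each with $d(E_i)\le t_{c+1}$. By induction on $c$, the sum is at most $3^k(\kappa t_c+kt_{c+1})\le\kappa t_{c+1}$. ∎

### 3.2 Sweeping a convex set

A set $K$ is *$c$-convex* if no walk in $G^c$ leaves $K$ and returns to it. Its vertices of class at most $c$ are *active*, and the others are *inactive*. The active vertices of $K$ on one route, if there are any, form a subpath. We call it a *strand*.

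An ordered partition of $K$ is *forward* if no arc of $G^c$ goes from a later part to an earlier one. All parts and prefixes of a forward partition are $c$-convex. The *top class* of a part is the largest class of its active vertices.

**Lemma 4** *Every $c$-convex set $K$ has a forward partition into* blocks *with the following properties.*

*(a) Each prefix is $K$, $K\cap U$ or $(K\cap U)\setminus B_m$, for some $m$ and some union $U$ of at most $k$ in-balls.*

*(b) Each block with an active vertex is of one of two kinds.*

- *A* ball block *equals some $B_m$, and its top class is the class of $z_m$.*
- *In a* plain block*, some route that has a strand in $K$ has no vertex of class below the block's top class.*

**Proof:** We consider only segments of class at most $c$. Let $R$ be the remaining set, initially $K$. It will stay $c$-convex. Call $m$ *exposed* if $z_m\in R$, and $z_m\notin\mathrm{Out}_j$ for every $j>m$ such that $\sigma_j$ meets $R$.

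If no index is exposed, $R$ is the last block. Otherwise take the least exposed $m$ and put $W=R\cap\mathrm{In}_m$. Convexity gives $B_m\subseteq W$. Output the blocks $W\setminus B_m$ and $B_m$ in this order, remove $W$ from $R$, and repeat.

Since $m$ is exposed,
$$\mathrm{Out}_j\cap\mathrm{In}_m=\emptyset\quad\text{whenever $j>m$ and $\sigma_j$ meets $R$.}\tag{2}$$
An arc added in step $j$ has its head in $\mathrm{Out}_j$ and an end in $\sigma_j$. By (2), every arc of $G^c$ from $R$ into $W$ therefore belongs to $G_m$. No such arc enters $\mathrm{In}_m$ or leaves $\mathrm{Out}_m$. So the partition is forward, and $R\setminus W$ is $c$-convex.

Also by (2), no segment with index above $m$ meets $W$. Hence $B_m$ is a ball block. The sets $\mathrm{In}_i$ along one route are nested, which gives (a).

It remains to show that any other block $W'$ with an active vertex is plain. Let $j$ be the largest index of a segment meeting $W'$. If $z_j\notin W'$, the strand of that route in $W'$ lies inside $\sigma_j$, and we are done.

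Suppose $z_j\in W'$. Then $W'$ is not the last block, since otherwise $j$ would be exposed. So $W'=W\setminus B_m$ and $j<m$. As $j$ is not exposed, $z_j\in\mathrm{Out}_h$ for some $h>j$ such that $\sigma_h$ meets $R$. By (2), and because $z_j\notin\mathrm{Out}_m$, we have $h<m$.

Thus $z_h$ reaches $z_j$ in $G_m$, and so $z_h\in\mathrm{In}_m\setminus\mathrm{Out}_m$. The maximality of $j$ now forces $z_h\notin R$. The strand of $\sigma_h$'s route in $R$ therefore begins inside $\sigma_h$. It has no vertex of class below that of $\sigma_j$. ∎

### 3.3 The recursion

We need two more tools. The first covers nearly all the active weight by a few computable paths.

**Claim 2** *Let $X$ be a subset of a block that has an active vertex, and let $b$ be the total length of the block's strands. A bounded number of library operations on $X$ produces a bounded number of* reference paths *in the block, of total length at most a bounded multiple of $b+1$. The active weight of $X$ outside these paths is at most $\frac1{100L}$ times the inactive weight of $X$.*

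**Proof:** Let $h$ be an active vertex and $\theta=1/(300L)$. Let $\lambda$ be the least power of two above $b$, and let $\beta$ be the least power of two that is at least $(k+1)\lambda$. The strands can be linked into a closed walk of $d_\lambda$-length at most $\beta$.

Put $X_0=X$ and $X_{i+1}=X_i\setminus\mathrm{Tour}(X_i,h,\lambda,\beta,\theta)$ for $0\le i<1/\theta$. Obtain the reference paths by opening these tours and deleting all arcs of length at least $\lambda$. Their number and length are as claimed.

Let $u_i$ be the inactive weight of $X_i$. By Lemma 1, the active weight of $X_{i+1}$ is at most
$$\frac{u_i}{1-\theta}-u_{i+1}\le(u_i-u_{i+1})+2\theta u_0 .$$
For some $i$ we have $u_i-u_{i+1}\le\theta u_0$. From then on the active weight is at most $3\theta u_0$. ∎

The second tool is proved in Section 4.

**Lemma 5** *For all $p\ge1$ and $\epsilon\in(0,1]$ there is a computable $p'$ with the following property. Take a set $K$, at most $p$ walks in $K$ of total length $\ell$, and any set of* free *arcs in $K$. For $S\subseteq K$, let $\pi(S)$ be the number of passes of the walks in $S$. Let $D(S)$ be the diameter of the digraph induced on $S$ by the walk arcs, at their lengths, and the free arcs, at length 0. Then $K$ has an ordered partition such that:*

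- *no free arc goes from a later part to an earlier one;*
- *every part and every prefix has at most $p'$ passes;*
- *every part has finite $D(S)$, and $\sum_S\pi(S)D(S)\le\epsilon\ell$, where the sum is over the parts.*

Define $\mathrm{depth}(m)$ as the number of different classes among the segments $\sigma_j$ with $j\ge m$ and $z_m\in B_j$. Choose $s'\in\{0,\dots,M-1\}$ uniformly and independently of $s$. The *tier* of a ball block $B_m$ is $\lfloor(\mathrm{depth}(m)+s')/M\rfloor$.

For now, the time intervals of rectangles have endpoints that are labels, 0 or $\infty$. Section 3.5 converts them to grid times. Each leg will be traversed during a closed detour from some vertex of the optimal routes, called its *anchor*. A leg has the label of its anchor.

A *task* $(K,c,X,T)$ consists of a $c$-convex set $K$, a subset $X\subseteq K$, and a threshold $T$ such that
$$\tau(v)\ge T\quad\text{for every inactive }v\in K.\tag{3}$$
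The task must cover $X\times[0,T)$ by leaves. The first task has $K=X=V$, the largest class $c$, and $T=\infty$.

To process a task, split $K$ by Lemma 4 and treat each block separately. Within a block, we reuse $K$ for the block and $X$ for its share of the task's set $X$. If the block has no active vertex, create a *drop leaf* $X\times[0,T)$ with no legs. Otherwise let $c$ be its top class and do the following.

1. **Reset.** This step applies only if $K$ is a ball block $B_m$ that has a ball block among its ancestors, and its tier differs from that of the nearest such ancestor.
   - (a) If $\tau(z_m)<T$, create a *reset leaf* $X\times[\tau(z_m),T)$, and then set $T\leftarrow\tau(z_m)$. The leaf has one leg, anchored at $z_m$, which traverses $\mathrm{Tour}(X,z_m,\infty,\beta,\frac12)$. Here $\beta$ is the least power of two that is at least $k(\kappa+1)t_{c+1}$.
   - (b) Set $X\leftarrow B_m$.
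2. **Reference paths.** Apply Claim 2 to $X$, and let $A$ be the vertex set of the reference paths. Create a drop leaf $(X\setminus A)\times[0,T)$.
3. **Pieces.** Apply Lemma 5 to $K$, with an accuracy $\epsilon_1$ fixed below. The walks are the strands and the reference paths. The free arcs are the arcs of $G^{c-1}$ inside $K$. Call the parts *pieces*. They are $(c-1)$-convex.
4. **Recursion.** For each piece $P$, put $X_P=X\cap A\cap P$. Let $T_P$ be the minimum of $T$ and the labels of the class-$c$ vertices of $P$. If $T_P<T$, cover $X_P\times[T_P,T)$ as in Section 3.4. In either case, process the task $(P,c-1,X_P,T_P)$.

Condition (3) is maintained. In Step 1(a), Claim 1 gives a closed walk of length at most $\beta$ through $z_m$ and all strands of $B_m$. So a reset leaf misses at most twice the inactive weight of its set.

The blocks containing a given vertex form a *chain*, along which top classes strictly decrease. In particular, blocks with the same top class are disjoint. Also, every vertex is of top class in exactly one block. Divide each chain into *epochs*, starting a new epoch at every block that is reset.

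**Claim 3** *An epoch has at most $L$ blocks. The top classes of consecutive resets on a chain differ by at least 2. For each fixed $s$, any given $B_m$ is reset with probability at most $k/M$.*

**Proof:** The number of strands in a task never increases along a chain, and it decreases after every plain block. So a chain has at most $k$ plain blocks, and at most $k-1$ of them lie between two ball blocks.

Let $B_m$ and then $B_{m'}$ be consecutive ball blocks on a chain, with top classes $c>c'$. For $j\ge m$ we have $z_m\in B_j$ if and only if $z_{m'}\in B_j$, since both vertices lie in the strongly connected set $B_m$. So $\mathrm{depth}(m')$ counts all classes counted by $\mathrm{depth}(m)$, together with some new classes in $[c',c)$. One of the new classes is $c'$.

Let $\sigma_j$ witness a new class $c''$. Consider the first block on the chain whose top class is at most $c''$. Its predecessor has larger top class, so this block is $c''$-convex and its class-$c''$ vertices are active. It contains $z_{m'}$, hence $B_j$, hence $z_j$. Its top class is therefore exactly $c''$. Thus each new class is $c'$ or the top class of an intermediate plain block, and
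$$1\le\mathrm{depth}(m')-\mathrm{depth}(m)\le\min\{k,\ c-c'\}.$$

The lower bound shows that an epoch has at most $M$ ball blocks, and so at most $M+k+1$ blocks. The upper bound $k$ shows that a reset at $B_{m'}$ requires $(\mathrm{depth}(m')+s')\bmod M<k$. Depths do not depend on $s'$, so this event has probability $k/M$. It also follows that consecutive resets differ by at least $M-k+1\ge2$ in depth, and hence in class. ∎

### 3.4 Servicing a piece

Let $P$ be a piece with $T_P<T$, and let $y\in P$ be a class-$c$ vertex with label $T_P$. The vertices of $P$ of class below $c$ lie on at most $k$ subpaths of the routes. The *echo* of $P$ is the closed walk that starts at $y$, traverses these subpaths one after another, and returns to $y$. It has label $T_P$, and the vehicle at $y$ performs it as a detour.

The *slow walks* of $P$ are the echo and the maximal route subpaths in $P$ whose vertices have class $c$ and a common label. Their number is bounded, since $\pi(P)$ is bounded and a class contains a bounded number of labels.

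Apply Lemma 5 to $P$ with no free arcs and an accuracy $\epsilon_2$. The walks are the slow walks and the passes of the reference paths in $P$. Call the parts *clusters*.

**Claim 4** *The accuracies $\epsilon_1,\epsilon_2$ can be chosen, depending only on $k$, so that the following holds for every $c$. Over all blocks with top class $c$, the echoes have total length at most $(k+2)(\kappa+1)t_c$, and the clusters satisfy $\sum_C\pi(C)D(C)\le t_c$.*

**Proof:** These blocks are disjoint, so their strands have total length at most $kt_{c+1}$. There are at most $kt_{c+1}$ such blocks, since latencies on a route are distinct integers. By Claim 2, the walks used in Step 3 therefore have total length at most a bounded multiple of $t_c$. Choose $\epsilon_1$ so that $\sum_P\pi(P)D(P)\le t_c$.

Let $\varphi(P)$ be the length of the route arcs of $G^{c-1}$ inside $P$, plus $\rho_j^++\rho_j^-$ for each $z_j\in P$ of class below $c$. By Claim 1, $\sum_P\varphi(P)\le\kappa t_c$.

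A simple path uses at most one arc into and one arc out of each $z_j$. So the free arcs on a simple path in $P$ have true length at most $\varphi(P)$. Hence any two vertices of $P$ are at distance at most $D(P)+\varphi(P)$, and the echo has length at most $(k+1)D(P)+(k+2)\varphi(P)$. Summing over the pieces that have an echo, all of which have $\pi(P)\ge1$, gives the first bound.

The walks used to form clusters now also have total length at most a bounded multiple of $t_c$. Choose $\epsilon_2$ accordingly. ∎

Fix a cluster $C$, and put $Y=X_P\cap C$ and $D=D(C)$. Let $Q_1,\dots,Q_p$ be the passes of the slow walks in $C$, ordered by label. Thus $p\le\pi(C)$. Give $Q_i$ the *mass* $d(Q_i)+D$, and let $\mu(t)$ be the total mass of the passes with label at most $t$.

Consider a label $t\in[T_P,T)$. The passes with label at most $t$ contain every $v\in Y$ with $\tau(v)\le t$. Indeed, lower classes lie on the echo, and higher classes are excluded by (3). If there are such passes, they can be linked into a closed walk of length at most $\mu(t)$ through the first vertex $h$ of $Q_1$. In this case, let $\beta(t)$ be the least power of two that is at least $\mu(t)$.

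Cut $[T_P,T)$ at the labels where $\beta(t)$ first becomes defined or changes. For each resulting interval, create a *service leaf* with vertex set $Y$. If $\beta(t)$ is undefined on the interval, the leaf has no legs. If $\beta(t)=\beta$, its legs will cover $Z_\beta=\mathrm{Tour}(Y,h,\infty,\beta,\frac12)$. By Lemma 1, for every label $t$ in the interval,
$$\text{the leaf misses weight at most }\ 2\,w(\{v\in Y:\tau(v)>t\}).\tag{4}$$

It remains to share each tour among the passes. If $C$ is a single vertex, there is at most one tour, and we attach it to $Q_1$ at no cost.

Otherwise $D\ge1$, and so $\mu(t)>\beta(t)/2$. Lay the passes end to end on the positive real line, as left-open intervals whose lengths are their masses. The tour $Z_\beta$ has length at most $2\alpha\beta$. Place its vertex at distance $x$ from $h$ along the tour at the point
$$\frac\beta4+\frac{x}{8\alpha}\in\Big[\frac\beta4,\frac\beta2\Big].$$
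The vertices of $Z_\beta$ that land in the interval of $Q_i$ form one leg. It is traversed in a closed detour from the first vertex of $Q_i$. If $Q_i$ lies on the echo, this detour is nested in the echo and the leg's anchor is $y$.

Since $\mu(t)>\beta(t)/2$, the label of each leg is at most the start of its leaf's interval. There are at most $p$ tours, and each boundary between passes splits at most one of them. So there are at most $2p$ legs. The legs attached to $Q_i$ have total length at most $8\alpha(d(Q_i)+D)$, and going to a leg and back costs at most $2D$. We have shown:

**Claim 5** *The detours in a cluster $C$ add at most $8\alpha\,d(Q_i)$ to each pass $Q_i$, plus a total overhead of at most $(8\alpha+4)\pi(C)D(C)$.*

### 3.5 Stitching the legs

Let each vehicle follow its optimal route and perform all detours at a vertex before moving on. Labels never decrease along this walk. Short-cut the walk to its legs, and round each successive start and finish time up to the grid. This gives a schedule.

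At most $n$ blocks have an active vertex. Each has at most $n$ clusters and one reset leg. So for large enough $q$ there are at most $qn^2$ legs, and rounding increases times by a factor of at most 1.01.

For real $t\ge0$, let $g(t)$ be the latest finish time of a leg with label at most $t$, or 0 if there is none.

**Claim 6** *For every $t\ge0$, $\mathbb E[g(t)]\le123\,t$.*

**Proof:** Consider one vehicle's walk up to the end of label $t$. Its route contributes at most $t$. By Claim 5, the detours on passes of that route add at most $8\alpha t$, apart from overhead.

All other contributions belong to classes $c$ with $t_c\le t$. For fixed $s$, one such class contributes the following.

- Echoes and the detours on them contribute at most $(8\alpha+1)(k+2)(\kappa+1)t_c$, apart from overhead.
- Overhead contributes at most $(8\alpha+4)t_c$.
- There are at most $k$ possible reset tours. Each has length at most $4\alpha k(\kappa+1)\Gamma t_c$ and occurs with probability at most $k/M$. Their expected total length is at most $t_c$.

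These bounds add up to $\kappa't_c$, and they hold for all vehicles together. By (1),
$$\mathbb E[g(t)]\le1.01\Big(8\alpha+1+\frac{\kappa'}{\ln\Gamma}\Big)t\le123\,t.\qquad∎$$

Define
$$\Psi=\sum_v w_v\Big(3.01\,g(\tau(v))+1.01\sum_{l\ge0}g\big(\tau(v)/\Gamma^l\big)\Big).$$
Claim 6 gives $\mathbb E[\Psi]\le123\cdot4.03\cdot2\,\mathsf{Opt}<1000\,\mathsf{Opt}$. Fix $s$ and $s'$ with $\Psi\le1000\,\mathsf{Opt}$.

All finish times are at most $\Psi<H$. Put $g(\infty)=H$, and replace each interval $[T_0,T_1)$ by $[g(T_0),g(T_1))$. Since $g$ is monotone, all covering relations are preserved. The legs of every leaf now finish by the start of its interval.

### 3.6 Bounding the cost and the number of runs

**Claim 7** *The leaves have total cost at most $\Psi$.*

**Proof:** Reset leaves also satisfy (4), with $Y$ their vertex set, because of (3). Cut the interval of each service or reset leaf at all labels. For a resulting interval $[t,t')$, charge $2w_v(g(t')-g(t))$ to every vertex $v$ of the leaf with $\tau(v)>t$. By (4), this pays for the leaf.

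The service and reset leaves containing $v$ have disjoint intervals. Each lies between two successive values of $T$ along the chain of $v$, and $T$ never increases. So $v$ is charged at most $2w_v\,g(\tau(v))$.

A drop leaf costs $g(T)$ times its weight. Charge each inactive vertex in it $w_v\,g(T)$. By Claim 2, its active vertices can be paid for by charging $w_v\,g(T)/(100L)$ to each inactive vertex of the block.

After the reset that begins an epoch, the set $X$ only shrinks until the next reset. So a vertex lies in at most one drop leaf per epoch. By Claim 3, its charges for drop leaves in one epoch total at most $1.01\,w_v\,g(T^*)$, where $T^*$ is the largest threshold at which it is charged in that epoch.

Number the epochs in which $v$ is inactive in some block as $0,1,2,\dots$. By (3), we always have $T^*\le\tau(v)$. Epoch 1 begins with a reset at some $B_m$ with $\tau(z_m)<\tau(v)$. At each later reset, the label of the center falls by a factor of at least $\Gamma$, by Claim 3. After a reset, $T$ is at most that label. So $T^*\le\tau(v)/\Gamma^{l-1}$ in epoch $l\ge1$. Adding all charges gives at most $\Psi$. ∎

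**Claim 8** *For a suitable bounded $q$, the leaves can be arranged into a certificate.*

**Proof:** We assemble the tree from the bottom up. Each node below is contained in the union of its two children.

*Clusters.* Combine the leaves of a cluster in order of time. They have a bounded number of legs in total.

*Pieces.* Combine the clusters of a piece in their order. A prefix $S$ has vertex set $X_P\cap S$. Its legs are those attached to the passes of the slow walks in $S$, and the number of these passes is bounded. The legs attached to one pass are consecutive, except where the echo or the reset leg interrupts them. So the number of runs is bounded. Combine the result with the task of $P$ to obtain $X_P\times[0,g(T))$.

*Blocks.* Combine the pieces of a block in their order. A piece or prefix $S$ has vertex set $X\cap A\cap S$. Its legs are all those anchored at active vertices of $S$, except the block's reset leg. The strands have a bounded number of passes in $S$, so the number of runs is bounded. Now add the drop leaf, and the reset leaf if there is one. This covers the rectangle that the block had before Step 1.

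*Tasks.* Combine the blocks of a task in their order. The legs of a block or prefix are exactly those anchored at its active vertices. By convexity, they form at most $k$ runs.

It remains to check that all vertex sets and tours are in the library. Blocks and their prefixes are obtained from the task's set $X$ with a bounded number of balls, by Lemma 4(a). Reference paths take a bounded number of further operations, by Claim 2. If $S$ is a piece, a cluster or a prefix of either, then $A\cap S$ is a union of a bounded number of subpaths of reference paths.

So each block on a chain adds a bounded number of operations. Every epoch starts afresh from $X=V$ or $X=B_m$, and has at most $L$ blocks. Hence every set and tour takes a bounded number of operations in all. All finite parameters $\beta$ and $\lambda$ are at most a bounded multiple of $H$.

None of these bounds depends on $q$. Choose $q$ larger than all of them. ∎

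This proves Lemma 3, given Lemma 5.

## 4 Splitting into parts of small diameter

We now prove Lemma 5. As in Li [13], we cut along many distance levels that are crossed about equally often, and charge the new passes to the arcs that get cut.

We build an ordered tree of sets, each with a *counter*. Strong components and distances refer to the induced digraph of walk arcs and free arcs. The top-level sets are the strong components of $K$ in topological order, each with counter $p$.

Consider a strongly connected set $S$ with counter $x$ and diameter $D$. Let $\ell(S)$ be the length of the walk arcs inside it, counted with multiplicity. Call $S$ *final* if $xD\le\frac\epsilon2\,\ell(S)$. Final sets have no children.

Otherwise $D>0$. Choose $a\in S$ such that some vertex is at distance $D$ from $a$. For $\rho\in[0,D)$, let $S_\rho$ be the set of vertices within distance $\rho$ from $a$. Let $m(\rho)$ count the walk arcs from $S_\rho$ to $S\setminus S_\rho$. No free arc goes from $S_\rho$ to $S\setminus S_\rho$, so $m(\rho)\ge1$. Moreover,
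$$\int_0^D m(\rho)\,d\rho\le\ell(S)<2xD/\epsilon .$$
Thus $m(\rho)<4x/\epsilon$ on a set of measure at least $D/2$.

Put $\psi(x)=\log_2(8x/\epsilon)$. For some power of two $\nu$, the set $I=\{\rho:\nu\le m(\rho)<2\nu\}$ has measure at least $D/(2\psi(x))$. Cut $S$ into layers along all the sets $S_\rho$ with $\rho\in I$, and order the layers from farthest to nearest. Split each layer into strong components in topological order. These are the children of $S$, and their counter is $x+4\nu$. They are proper subsets of $S$, so the tree is finite. No free arc goes backwards between them.

Let $\mathrm{cut}(S)$ be the length of the walk arcs between different children of $S$. An arc leaves $S_\rho$ for a set of radii whose measure is at most its length. Therefore
$$\mathrm{cut}(S)\ge\int_I m(\rho)\,d\rho\ge\frac{\nu D}{2\psi(x)},\qquad\text{while}\qquad\sum_S\mathrm{cut}(S)\le\ell.\tag{5}$$

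**Claim 9** *Take any ordered partition of $K$ into sets of the tree. A part with counter $x$ has at most $x$ passes, and so does the prefix that ends with it.*

**Proof:** Say that a backward walk arc *crosses* a part if it starts in it, ends in it, or jumps over it. Consider a backward arc between children of a set $S$ that crosses a given child. It must leave one of the at most two sets $S_\rho$ that bound the child's layer. There are fewer than $4\nu$ such arcs.

Summing over ancestors, at most $x-p$ backward arcs cross a part with counter $x$. Each return of a walk to the part, or to its prefix, uses a new such arc. ∎

Choose an integer $p'$ so large that
$$J=\int_p^{p'}\frac{dx}{x\psi(x)}\ge\frac{16}\epsilon .$$
This is possible because the integral diverges. Draw $\Theta\in[p,p']$ with density $1/(Jx\psi(x))$. On each branch of the tree, select the first set that is final or whose children have counter above $\Theta$. The selected sets partition $K$ and have counters at most $p'$. This gives the first two properties of the lemma.

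By Claim 9, the selected final sets contribute at most $\epsilon\ell/2$ to $\sum_S\pi(S)D(S)$. A set that is not final is selected only if $x\le\Theta<x+4\nu$. This has probability at most $4\nu/(Jx\psi(x))$. By (5), its expected contribution is at most
$$\frac{4\nu D}{J\psi(x)}\le\frac{8\,\mathrm{cut}(S)}{J}.$$
These contributions sum to at most $\epsilon\ell/2$. So some value of $\Theta$ gives the third property as well. This completes the proof of Lemma 5, and of Theorem 3. ∎

## A Making distances and weights positive

Clear denominators so that $d$ and $w$ are integral, and set the weights of the roots to 0. Put $\Delta=n^2(\max w+\max d+1)$ and $N=1000\Delta+1$. Define $d'=Nd+1$ on pairs of distinct vertices, and $w'=Nw+1$ on non-roots. Then $d'$ is a metric.

A solution of original cost $A$ has new cost between $N^2A$ and $N^2A+N\Delta$. So a 1000-approximation for the new instance has original cost less than $1000\,\mathsf{Opt}+1$. By integrality, this cost is at most $1000\,\mathsf{Opt}$.

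## B Why $k$ is fixed

**Proposition 4** *If $k$ is part of the input, the weighted problem has no polynomial time constant-factor approximation unless P = NP.*

**Proof:** Friggstad [9, Section 3.3] shows that the following problem is NP-hard. A digraph has four layers of $k$ vertices each, with arcs only from one layer to the next. The first layer is $a_1,\dots,a_k$ and the last is $b_1,\dots,b_k$. Decide whether $k$ paths, the $i$-th from $a_i$ to $b_i$, cover all vertices.

Give these arcs length 0. For an integer $N>4k$, add $k$ roots, each with an arc of length $N^i$ to every $a_i$. Give all other pairs length $N^{k+1}$, and take the metric closure. Let $b_i$ have weight $N^{k-i}$, and let the other non-roots have weight 1.

If the paths exist, then $\mathsf{Opt}\le4kN^k$. Conversely, a solution of cost below $N^{k+1}$ uses no arc of length $N^{k+1}$. Each route then visits exactly one vertex per layer, along arcs of the digraph. A route from $a_j$ to $b_i$ costs at least $N^{k+j-i}$, so $j\le i$ on every route. This forces $j=i$ throughout. The gap $N/(4k)$ can be made larger than any constant. ∎
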